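# The Stability Radius of Oja's Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—After a linear change of variables, Oja's learning equation is the flow \(\dot W=-\nabla F(WW^T)W\) of the loss \(F(P)=\frac12\|P-A\|_F^2\). We determine, up to absolute constants, how far this loss can be deformed before global convergence is lost. Let the positive semidefinite target \(A\) have rank \(r\) and condition number \(\kappa\). Let \(F\) have its minimum at \(A\) and its Hessian within \(\delta\le1/2\) of the identity.

If \(\delta\le c/(\sqrt r\min\{\kappa,r\})\), then \(WW^T\to A\) from every initial value of full row rank, with an explicit time bound. If \(\delta\ge C/(\sqrt r\min\{\kappa,r\})\), then in sufficiently high dimension there are a target of rank at most \(r\) and condition number at most \(\kappa\), and a smooth nonquadratic loss, for which the flow stays away from \(A\). This happens for any number \(k\ge r\) of neurons and almost every initial matrix, once that matrix is scaled down sufficiently.

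The method also shows that, in noiseless matrix sensing, early-stopped gradient flow from a generic vanishing initial value recovers \(A\) under a restricted isometry constant \(c/(\kappa\sqrt r)\).

## I. INTRODUCTION

A learning rule that can be solved in closed form often serves as a model for rules that cannot. One then needs to know how much of its behavior survives when the model is only approximately right. A standard example is Oja's subspace rule [2], whose averaged form is
\[
\dot X=(I-XX^T)AX. \tag{1}
\]
Here \(X\in\mathbb R^{n\times k}\) holds the weights of \(k\) neurons and \(A\) is the input correlation matrix. Yan, Helmke, and Moore [1] reduced (1) to a Riccati equation. For positive definite \(A\), they proved that every solution converges, and they found the rank condition under which the limit spans a dominant eigenspace.

The substitution \(W=A^{1/2}X\) turns (1) into \(\dot W=(A-WW^T)W\); see [3]. This is the case \(F(P)=\frac12\|P-A\|_F^2\) of
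\[
\dot W=-\nabla F(WW^T)\,W. \tag{2}
\]
Equation (2) describes the training of networks with quadratic activations and the factorized approach to low-rank matrix recovery. The solvable case is well understood [4], [5]. In applications, however, the Hessian of \(F\) is at best within some \(\delta\) of the identity.

Two lines of work suggest very different answers as to how large \(\delta\) may be. Zhang's landscape theorem [6] excludes spurious local minima for every \(\delta<1/2\) when \(k\ge r=\operatorname{rank}A\). Analyses that follow the trajectory require much more. For matrix sensing from small initial values, Li, Ma, and Zhang [7] assume a restricted isometry constant of order \(\kappa^{-3}r^{-1/2}\), up to logarithms. Stöger and Soltanolkotabi [8] assume order \(\kappa^{-4}r^{-1/2}\). Later work, such as [9], lowers the power of \(\kappa\), but we know of no such result with a power below two. Saddle avoidance [10] and the mean-field theorem of Chizat and Bach [11] do not close the gap, since they concern trajectories that converge.

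This paper shows that, for general losses, the threshold for convergence from all initial values of full row rank has order
\[
\frac1{\sqrt r\,\min\{\kappa,r\}}. \tag{3}
\]
The threshold is a worst case over dimensions, targets, and losses. Thus the factor \(\sqrt r\) is necessary, the correct power of \(\kappa\) is one, and the dependence on \(\kappa\) stops at \(\kappa=r\). Below the threshold we obtain a time bound for initial values of any size. We also prove recovery by the flow from vanishing initial values under restricted isometry of order \(\kappa^{-1}r^{-1/2}\). The losses that fail above the threshold are not quadratic, so we do not claim sharpness for linear measurements.

Several ingredients are borrowed. We use the Riccati representation of [1] with a time-dependent coefficient, together with standard cone estimates [12]. The exchange of growth rates in the absence of a dominated splitting comes from smooth dynamics [13]. Our spiral potential is a variant of the "Mexican hat" in [14], and the final stability estimate is of Lyapunov–Malkin type [15].

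Section II develops the representation, and Section III proves convergence. Section IV constructs the losses that fail. Section V analyzes their trajectories and establishes (3). Section VI concludes.

## II. EXISTENCE AND REPRESENTATION OF SOLUTIONS

Let \(\mathbb S^n\) be the space of real symmetric matrices with the Frobenius inner product. The spectral norm is written \(\|\cdot\|\), and \(C\) denotes absolute constants. Derivatives of norms are upper right derivatives.

The target \(A\ne0\) is positive semidefinite, with nonzero eigenvalues \(\lambda_1\ge\dots\ge\lambda_r\). Put \(\lambda_{r+1}=0\), \(\kappa=\lambda_1/\lambda_r\), and \(\rho=\min\{\kappa,r\}\). For \(0\le\delta\le1/2\), let \(\mathcal F(A,\delta)\) be the class of \(C^2\) functions on \(\mathbb S^n\) such that
\[
\nabla F(A)=0,\qquad \big|\nabla^2F(P)[H,H]-\|H\|_F^2\big|\le\delta\|H\|_F^2\quad\text{for all }P,H.
\]
Write \(P=WW^T\), \(G=\nabla F(P)\), \(D=P-A\), and \(E=G-D\). Then
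\[
\|E\|_F\le\delta\|D\|_F,\qquad (1-\delta)\|D\|_F^2\le2\big(F(P)-F(A)\big)\le(1+\delta)\|D\|_F^2. \tag{4}
\]
Along (2),
\[
\dot P=-GP-PG,\qquad \tfrac d{dt}F(P)=-2\|GW\|_F^2. \tag{5}
\]
Hence solutions are bounded and exist for all \(t\ge0\). Their rank is constant, since \(W\) solves the linear equation \(\dot W=-G(t)W\). Equation (2) can also be written as
\[
\dot W=B(t)W-WW^TW,\qquad B(t)=A-E(t). \tag{6}
\]
In the rest of this section, \(E(t)\) may be any continuous symmetric matrix function.

**Lemma 2.1:** Let \(W\) solve (6).

1) If \(\dot c=W^TWc\), then \(\xi=Wc\) satisfies \(\dot\xi=B\xi\), and \(\frac d{dt}|c|^2=2|\xi|^2\).
2) If \(\dot v=-Bv\), then \(v^TPv\) is nonincreasing.
3) If \(P\) is invertible, then \(q=\|P^{-1}\|\) satisfies \(\dot q\le2\|E\|q+2\).

*Proof:* Part 1) follows by differentiation. The Riccati equation \(\dot P=BP+PB-2P^2\) gives \(\frac d{dt}v^TPv=-2|Pv|^2\) and
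\[
\tfrac d{dt}P^{-1}=-BP^{-1}-P^{-1}B+2I.
\]
For 3), evaluate the last identity on a top eigenvector of \(P^{-1}\) and use \(A\succeq0\). □

Suppose \(1\le j\le r\) and \(\lambda_j>\lambda_{j+1}\). Let \(\Pi_j\) project onto the dominant \(j\)-dimensional eigenspace of \(A\), and put \(A_j=A\Pi_j\) and \(A_0=0\). Write \(\xi_+=\Pi_j\xi\), \(\xi_-=\xi-\xi_+\), and
\[
\mathcal K_j=\{\xi:|\xi_-|\le|\xi_+|\}.
\]
We say that \(W\) *covers level \(j\) at cost \(q\)* if \(\mathcal K_j\) contains a \(j\)-dimensional subspace each of whose vectors has the form \(\xi=Wc\) with \(|c|^2\le q|\xi|^2\). A matrix of rank \(n\) does so at cost \(\|P^{-1}\|\).

**Lemma 2.2:** Suppose \(\|E\|\le(\lambda_j-\lambda_{j+1})/4\) on \([t_0,t]\), and \(W(t_0)\) covers level \(j\) at cost \(q\). If \(t-t_0\ge\lambda_j^{-1}\log(\lambda_jq)\), then \(W(t)\) covers level \(j\) at cost \(6/\lambda_j\).

*Proof:* Along \(\dot\xi=B\xi\),
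\[
\tfrac d{dt}\big(|\xi_+|^2-|\xi_-|^2\big)\ge2\lambda_j|\xi_+|^2-2\lambda_{j+1}|\xi_-|^2-2\|E\||\xi|^2\ge(\lambda_j+\lambda_{j+1})\big(|\xi_+|^2-|\xi_-|^2\big).
\]
So \(\mathcal K_j\) is forward invariant. Inside it, \(\frac d{dt}|\xi_+|^2\ge\lambda_j|\xi_+|^2\), and therefore \(|\xi(t')|^2\le2e^{-\lambda_j(t-t')}|\xi(t)|^2\) for \(t_0\le t'\le t\). Transport the given subspace by this linear equation. Lemma 2.1 yields
\[
|c(t)|^2\le\big(2qe^{-\lambda_j(t-t_0)}+4/\lambda_j\big)|\xi(t)|^2\le(6/\lambda_j)|\xi(t)|^2.\qquad\square
\]

**Lemma 2.3:** Let \(\Pi\) be the spectral projection of \(P\) for the eigenvalues at least \(p>0\). Suppose either that \(j=0\), or that \(W\) covers level \(j\) at cost \(6/\lambda_j\) and \(p\le\lambda_j/96\). Then
\[
\|D\|_F\le4\|D\Pi\|_F+\|P\Pi^\perp\|_F+4\|A-A_j\|_F. \tag{7}
\]

*Proof:* We always have \(\|D\|_F\le\|D\Pi\|_F+\|P\Pi^\perp\|_F+\|A\Pi^\perp\|_F\), which settles \(j=0\).

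Let \(j\ge1\), and let \(v\) be a unit vector in the range of \(\Pi_j\). The covering subspace contains \(\xi=Wc\) with \(\xi_+=v\). Then \(|\xi|\le\sqrt2\) and \(|\Pi^\perp\xi|^2\le p|c|^2\le|\xi|^2/16\). Hence
\[
1=v^T\xi\le\sqrt2\,|\Pi v|+\sqrt2/4,
\]
so \(|\Pi v|\ge1/3\). Applying this to the columns of \(A_j\Pi^\perp\) gives
\[
\|A_j\Pi^\perp\|_F\le3\|\Pi A\Pi^\perp\|_F+3\|A-A_j\|_F.
\]
Finally, \(\Pi A\Pi^\perp=-\Pi D\Pi^\perp\), which proves (7). □

## III. CONVERGENCE PROPERTIES

The disturbance \(E\) is proportional to the current error. At each size of the error, we find a spectral gap of \(A\) that the disturbance cannot bridge. The flow learns everything above that gap, and this halves the error.

**Theorem 3.1:** Let \(F\in\mathcal F(A,\delta)\) with \(\delta\le2^{-10}/(\rho\sqrt r)\), and let \(P_0=P(0)\) be positive definite. Put
\[
L=\log\big(2n\kappa+\|P_0\|/\lambda_r+\lambda_r\|P_0^{-1}\|\big).
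\]
Then
\[
\|P(t)-A\|_F\le\frac{C\sqrt n}{t}\qquad\text{for all }t\ge\frac{C\sqrt n\,L}{\lambda_r}. \tag{8}
\]

*Proof:* We may assume \(\delta=2^{-10}/(\rho\sqrt r)\). The function \(d(t)=\sqrt{2(F(P(t))-F(A))}\) is nonincreasing. Define
\[
d_0=\max\{d(0),64\sqrt r\lambda_1\},\quad d_i=2^{-i}d_0,\quad \theta_i=\frac{d_i}{64\sqrt r},\quad \mu_i=2\delta d_i=\frac{\theta_i}{8\rho}.
\]
Let \(t_i\) be the first time at which \(d(t)\le d_i\), and call \([t_i,t_{i+1})\) stage \(i\). By (4), \(\|E(t)\|_F\le\mu_i\) for all \(t\ge t_i\).

*Choice of a level.* Assign to stage \(i\) an index \(j=j_i\) as follows.

- If \(\theta_i\ge\lambda_1\), take \(j=0\).
- If \(\theta_i<\lambda_1\) and either \(\kappa\le r\) or \(\theta_i\le2\lambda_r\), take \(j=r\).
- Otherwise the eigenvalues cut \([\theta_i/2,\theta_i]\) into fewer than \(r\) pieces. Take \(j\) such that \([\lambda_{j+1},\lambda_j]\) contains a longest piece.

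In every case \(\lambda_{j+1}\le\theta_i\). If \(j\ge1\), then
\[
\lambda_j-\lambda_{j+1}\ge\theta_i/(2\rho)=4\mu_i, \tag{9}
\]
and if also \(\kappa>r\), then \(\lambda_j\ge\theta_i/2\).

Call stage \(i\) *new* if \(j_i\ge1\) and this value has not occurred before. If \(\kappa\le r\), there is one new stage. If \(\kappa>r\), there are at most \(r\), each with \(\mu_i/\lambda_{j_i}\le1/(4r)\). In both cases
\[
\sum_{i\text{ new}}\mu_i/\lambda_{j_i}\le1/4. \tag{10}
\]

*Length of a stage.* If stage \(i\) is new, Lemma 2.2 and (9) show that level \(j_i\) is covered at cost \(6/\lambda_{j_i}\) at all times after
\[
t_i+\lambda_{j_i}^{-1}\log_+\big(\lambda_{j_i}q(t_i)\big),\qquad q=\|P^{-1}\|.
\]
Let \(J_i\) be the interval from \(t_i\) to this time. Call a time in stage \(i'\) a *waiting time* if it lies in \(J_i\) for the new stage \(i\le i'\) with \(j_i=j_{i'}\).

At any other time in a stage \(i\), apply Lemma 2.3 with \(j=j_i\) and
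\[
p=\min\{\lambda_j/96,\ d_i/(16\sqrt n)\},\qquad \lambda_0=\infty.
\]
The last two terms of (7) are each at most \(d_i/16\), while \(\|D\|_F\ge0.49d_i\). Therefore \(\|G\Pi\|_F\ge\|D\Pi\|_F-\mu_i\ge d_i/16\), and \(\|GW\|_F^2\ge pd_i^2/256\). By (5), the nonwaiting part of stage \(i\) lasts at most
\[
C\big(1/\lambda_{j_i}+\sqrt n/d_i\big). \tag{11}
\]
In particular, every \(t_i\) is finite.

*Total waiting time.* Let \(I\) be the first index with \(\theta_I<\lambda_r\). Then \(I\le CL\), no stage after \(I\) is new, and \(\theta_i\ge\lambda_r/2\) for \(i\le I\). For these \(i\), put
\[
x_i=\log\big(16\kappa\rho\,(1+\mu_iq(t_i))\big).
\]
Then \(x_0\le CL\), and \(|J_i|\le x_i/\lambda_{j_i}\) for a new stage.

Part 3) of Lemma 2.1 gives \(x_{i+1}\le x_i+2\mu_i(t_{i+1}-t_i)\). Using (9), (11), and the monotonicity of \(\mu_i\), we obtain
\[
x_i\le C\sqrt n\,L+\sum_{l<i,\ l\text{ new}}2(\mu_l/\lambda_{j_l})\,x_l.
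\]
By (10) and induction, \(x_i\le C\sqrt n\,L\) for all \(i\le I\).

The sum of \(1/\lambda_{j_i}\) over the new stages is at most \(C/\lambda_r\). Indeed, it has one term if \(\kappa\le r\), and otherwise it is bounded by \(\sum_{i\le I}2/\theta_i\). The total waiting time is thus at most \(C\sqrt nL/\lambda_r\).

For \(i>I\) we have \(1/\lambda_r\le64\sqrt n/d_i\). Summing (11) now gives
\[
t_{i+1}\le C\sqrt nL/\lambda_r+C\sqrt n/d_i\qquad\text{for every }i.
\]
Together with (4), this proves (8). □

In matrix sensing the Hessian is close to the identity only on matrices of low rank, and the number of neurons may be less than \(n\). Let \(\tau(P)\) be the sum of the eigenvalues of \(P\) after the \(r\) largest. Consider a locally Lipschitz map \(G:\mathbb S^n\to\mathbb S^n\) with
\[
\|G(P)-(P-A)\|\le\delta\big(\|P-A\|_F+2\tau(P)\big)\qquad\text{for all }P\succeq0. \tag{12}
\]

This holds for \(G=\nabla F\) when \(F\in\mathcal F(A,\delta)\). It also holds when \(F(P)=\frac12|\mathcal A(P-A)|^2\) and the linear map \(\mathcal A\) satisfies \(\big||\mathcal AH|^2-\|H\|_F^2\big|\le\delta\|H\|_F^2\) on symmetric matrices of rank at most \(2r+1\). Indeed, polarization against rank-one matrices gives \(\|(\mathcal A^*\mathcal A-I)H\|\le\delta\|H\|_F\) for \(\operatorname{rank}H\le2r\). Apply this to the leading rank-\(r\) part of \(P\) minus \(A\), and to each remaining rank-one term of \(P\).

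**Theorem 3.2:** Assume (12) with \(\delta\le10^{-6}/(\kappa\sqrt r)\). Let the columns of \(V\) span the dominant \(r\)-dimensional eigenspace of \(-G(0)\). Let \(W_1\in\mathbb R^{n\times k}\) satisfy \(\operatorname{rank}(V^TW_1)=r\). Then, for all sufficiently small \(\alpha>0\), the solution of \(\dot W=-G(WW^T)W\), \(W(0)=\alpha W_1\), satisfies
\[
\|P(t_\alpha)-A\|_F\le\alpha,\qquad t_\alpha=10^4\lambda_r^{-1}\log(1/\alpha).
\]

*Proof:* See the Appendix.

**Remark 3.1:** The rank condition is the analogue of that in [1, Theorem 5.1]. It holds almost everywhere when \(k\ge r\). The hypothesis on \(\delta\) has a better order than those of [7], [8]. Those papers, however, treat discrete steps and give explicit bounds on \(\alpha\), which Theorem 3.2 does not.

## IV. PHASE PORTRAIT NEAR A TORUS OF SADDLES

**Theorem 4.1:** There is an absolute constant \(C_0\) with the following property. Let \(r\ge1\) be an integer, let \(\kappa\ge1\), and suppose
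\[
\frac{C_0}{\sqrt r\min\{\kappa,r\}}\le\delta\le\frac12.
\]
Then there exist \(n\), a target \(A\in\mathbb S^n\) of rank at most \(r\) and condition number at most \(\kappa\), and a \(C^\infty\) loss \(F\in\mathcal F(A,\delta)\) such that
\[
\|P(t)-A\|_F\ge\tfrac13\|A\|_F\qquad\text{for all }t\ge0 \tag{13}
\]
in each of the following cases.

1) \(P(0)\) belongs to a certain nonempty open set of positive definite matrices.
2) \(W(0)=\alpha W_1\), where \(k\ge r\), the matrix \(W_1\) lies outside a null set containing no matrix of rank \(n\), and \(0<\alpha<\alpha_0(W_1)\).

The loss is built in this section, and the proof is completed in Section V. The mechanism is as follows. The learned part of \(P\) moves slowly around a circle of saddles and acts as a clock. As it moves, it brings neighboring growth rates of the unlearned directions into coincidence and exchanges those directions. Each unlearned direction then spends most of its time decaying. The clock moves over distances of order \(\sqrt r\), while neighboring rates differ by about \(1/\min\{\kappa,r\}\). The ratio of these two scales gives (3).

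*The target.* Taking \(C_0\ge8\) ensures \(r\ge6\). Put
\[
m=\lfloor r/3\rfloor,\qquad \ell=\min\{\lfloor\kappa\rfloor,m-1\}.
\]
Then \(m\ge r/4\) and \(\ell\ge\min\{\kappa,r\}/8\). Let \(N\) be a large integer with \(b=180m/N\le1/\ell\), and let \(n=m+N\). Define
\[
a_p=1\ \ (p\le m),\qquad a_{m+i}=1-i/\ell\ \ (1\le i<\ell),\qquad a_p=-b\ \ (m+\ell\le p\le N).
\]
The steps \(\Delta_i=a_{m+i-1}-a_{m+i}\), \(1\le i\le\ell\), are at most \(2/\ell\).

Let \(A\) be the positive part of \(\hat A=\operatorname{diag}(I_{2m},a_{m+1},\dots,a_N)\). It has rank \(2m+\ell-1\le r\) and condition number \(\ell\). Moreover, \(\|A\|_F^2\le3m\) and \(\|A-\hat A\|_F\le180m/\sqrt N\).

*The torus.* For \(\vartheta\in\mathbb R^m\) and \(1\le a\le m\), put
\[
x_a=\cos\tfrac{\vartheta_a}2\,e_{2a-1}+\sin\tfrac{\vartheta_a}2\,e_{2a},\qquad x_a^\perp=-\sin\tfrac{\vartheta_a}2\,e_{2a-1}+\cos\tfrac{\vartheta_a}2\,e_{2a}.
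\]
Let \(X=[x_1\cdots x_m]\) and \(Y=[x_1^\perp\cdots x_m^\perp\ e_{2m+1}\cdots e_n]\). The matrices \(P_\vartheta=XX^T\) form a torus parametrized by \((\mathbb R/2\pi\mathbb Z)^m\), and \(\|P_\vartheta-A\|_F^2\ge m\).

Define
\[
\zeta_a(P)=P_{2a-1,2a-1}-P_{2a,2a}+2\mathrm iP_{2a-1,2a}.
\]
Near the torus we use the coordinates
\[
\vartheta_a=\arg\zeta_a(P),\qquad R=X^TPX-I,\qquad Z=Y^TPX,\qquad S=Y^TPY.
\]
By the choice of \(\vartheta\), the entries \(Z_{aa}\) vanish. Write \(\nu=\|P-P_\vartheta\|_F\), and let \(|R|,|Z|,|S|\) denote Frobenius norms.

*Matching the rates.* Fix a smooth \(\chi:\mathbb R\to[0,1]\) that vanishes on \((-\infty,1/8]\) and equals one on \([1/4,\infty)\). For \(1\le i\le\ell\), put
\[
s_i=\frac{2\pi i}m,\qquad y_i(P)=\frac1m\operatorname{Re}\sum_{a=1}^m\zeta_a(P)e^{-\mathrm ias_i}.
\]
Let \(P_{\rm off}\) be \(P\) with its \(m\) leading \(2\times2\) diagonal blocks and its last diagonal block, of order \(n-2m\), set to zero. For small \(\varepsilon>0\), define
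\[
\begin{aligned}
F_0(P)={}&\tfrac12\|P-A\|_F^2+\chi(\|P-A\|_F^2)\langle A-\hat A,P-A\rangle+\tfrac\varepsilon2\|P_{\rm off}\|_F^2\\
&-\sum_{i=1}^\ell\Delta_i\,\chi(y_i(P))\,\sqrt m\,\sin\big(P_{2m+i,2m+i}/\sqrt m\big).
\end{aligned}\tag{14}
\]
On the torus, \(\nabla F_0(P_\vartheta)=-Y\Lambda Y^T\). The matrix \(\Lambda=\Lambda(\vartheta)\) is diagonal, with
\[
\Lambda_{m+i}=a_{m+i}+\Delta_i\chi(y_i(P_\vartheta))\quad(1\le i\le\ell),\qquad \Lambda_p=a_p\quad\text{otherwise}.
\]
In particular, \(\Lambda\preceq I\).

Let \(\omega=(1,2,\dots,m)\), and choose \(\omega'\perp\omega\) of the same length. A thin tube around the closed curve \(\vartheta=s\omega\) has coordinates
\[
\vartheta=s\omega+u\omega'+z,\qquad z\perp\omega,\omega',\qquad |u|,|z|<u_0\le1.
\]
On the curve, \(y_i\) equals one at \(s=s_i\). It vanishes at the other \(s_j\) and at \(s=0,2\pi\).

Choose disjoint short closed intervals \(I_1<\dots<I_{N-1}\) in \((0,2\pi)\). Place \(I_{m+i-1}\) around \(s_i\), the earlier intervals near \(0\), and the later ones near \(2\pi\). For small \(u_0\), throughout the tube,
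\[
\Lambda_p=\Lambda_{p+1}\qquad\text{whenever }s\in I_p. \tag{15}
\]

*Exchanging directions.* Let \(J\) be the planar rotation by \(\pi/2\), and let \(\Sigma=\operatorname{diag}(1,-1)\). The path
\[
U_0(t)=e^{5\pi tJ/2}\,e^{\pi t(3\Sigma-5J)/2},\qquad0\le t\le1,
\]
runs from \(I\) to \(J\), because \((3\Sigma-5J)^2=-16I\). Its generator
\[
\dot U_0U_0^{-1}=\tfrac{3\pi}2\,e^{5\pi tJ/2}\,\Sigma\, e^{-5\pi tJ/2}
\]
is symmetric. By reparametrizing this path, we obtain a smooth symmetric \(N\times N\) matrix \(\Gamma(s)\) supported in the intervals \(I_p\). On \(I_p\) it acts only on coordinates \(p,p+1\), and the equation \(dU/ds=\Gamma U\) rotates those coordinates by \(\pi/2\) across \(I_p\).

Increasing \(s\) by \(2\pi\) replaces \(Y\) by \(Y\Omega\), where \(\Omega\) is a fixed diagonal sign matrix. Extend \(\Gamma\) by \(\Gamma(s+2\pi)=\Omega\Gamma(s)\Omega\). Then \(\operatorname{tr}(\Gamma(s)S)\) is a well-defined function of \(P\).

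*Driving the clock.* For \(u>0\), put \(w=1/u\) and
\[
h(w)=\varepsilon_1e^{-\sqrt w},\qquad V(s,u)=h(w)\big(2-\cos(s-w)\big).
\]
Setting \(V=0\) for \(u\le0\) gives a smooth function.

Let \(\nu_0\le1/2\) be a small number depending only on \(F_0\); it is fixed in the proof of Lemma 4.2. Let \(\beta\) be a smooth cutoff with compact support in \(\{\nu<\nu_0/2,\ |u|,|z|<u_0\}\), equal to one near \(\{\nu=0,\ |u|,|z|\le u_0/2\}\). Define
\[
F_1=\beta\Big(\tfrac12|\omega|^2V+\partial_sV\operatorname{tr}(\Gamma(s)S)\Big),\qquad F_2=-\varepsilon\big(1-\chi(\|P\|_F^2)\big)\langle P_{\vartheta_0},P\rangle.
\]
Here \(\vartheta_0\) is the point \(s=w=w_1\), \(z=0\), with \(w_1\) large. The term \(F_2\) steers small initial values toward the clock and vanishes for \(\nu\le\nu_0\). The loss is
\[
F=F_0+F_1+F_2.
\]
The parameters are chosen in the order \(N,\varepsilon,\varepsilon_1,w_1\).

**Lemma 4.1:** If \(C_0\) and \(N\) are large enough and \(\varepsilon,\varepsilon_1\) are small enough, then \(F\in\mathcal F(A,\delta)\) for every \(w_1\).

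*Proof:* Since \(y_i(A)=0\), near \(A\) we have \(F=\frac12\|P-A\|_F^2+\frac\varepsilon2\|P_{\rm off}\|_F^2\). Hence \(\nabla F(A)=0\).

Bessel's inequality gives
\[
\sum_iy_i(H)^2\le\frac1m\sum_a|\zeta_a(H)|^2\le\frac2m\|H\|_F^2.
\]
Write \(H_i=H_{2m+i,2m+i}\). The second derivative of the sum in (14) in the direction \(H\) is bounded in absolute value by
\[
\frac C\ell\sum_i\Big(\sqrt m\,y_i(H)^2+|y_i(H)||H_i|+\frac{H_i^2}{\sqrt m}\Big)\le\frac{C}{\ell\sqrt m}\|H\|_F^2.
\]
This is at most \(\frac\delta2\|H\|_F^2\) for large \(C_0\).

The second and third terms of (14), and \(F_2\), have Hessians of norm at most \(Cm/\sqrt N\), \(\varepsilon\), and \(C\varepsilon\sqrt m\), respectively. The term \(F_1\) is \(\varepsilon_1\) times a fixed smooth function of compact support. Each of these four Hessians can be made smaller than \(\delta/8\). □

From now on, \(K\) and the constants in \(O(\cdot)\) may depend on \(F_0\) and \(F_1\), but not on \(w_1\).

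**Lemma 4.2:** Put \(\eta=w^4h(w)\). In the region \(\nu\le\nu_0\), \(0<u\le u_0/2\), \(|z|\le u_0/2\), the flow (5) satisfies
\[
(\dot s,\dot u,\dot z)=-(\partial_sV,\partial_uV,0)+O(|Z|+|S|+\eta\nu), \tag{16}
\]
\[
\tfrac d{dt}|Z|\le-\tfrac\varepsilon2|Z|+K(|S|+\eta\nu),\qquad \tfrac d{dt}|R|\le-|R|+K(|Z|+|S|+\eta\nu), \tag{17}
\]
\[
\dot S=MS+SM+O(\nu^2),\qquad M=\Lambda(\vartheta)+\dot s\,\Gamma(s). \tag{18}
\]

*Proof:* See the Appendix.

Let \(\psi=|R|+K'|Z|\), with \(K'\) a sufficiently large constant. Since \(\nu\le2\psi+|S|\) and \(\eta\to0\), it follows from (17) that, for large \(w\),
\[
\dot\psi\le-\tfrac\varepsilon5\psi+K|S|. \tag{19}
\]

## V. CHARACTERIZATION OF THE STABILITY RADIUS

Lift \(s\) to the real line, and put
\[
\varphi=s-w,\qquad \sigma=s-\frac1{3w^3},\qquad T(w)=\frac1{|h'(w)|}=\frac{2\sqrt w}{h(w)}.
\]
Let \(\mathcal T\) be the open set where \(w>w_0\), \(|z|<u_0/4\), \(\nu<\nu_0\), and \(|\varphi|<1\) for some lift. Throughout this section \(w_0\) is sufficiently large, and the constants \(K\) do not depend on it.

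**Lemma 5.1:** Consider a solution starting in \(\mathcal T\). As long as \(\nu\le h(w)^2\), it satisfies \(|\varphi|<1\), \(w>w(0)-3\), \(|z-z(0)|<u_0/8\), and
\[
\tfrac13\le T(\sigma)\,\dot\sigma\le3,\qquad 0\le\tfrac d{dt}T(\sigma)\le3/\sqrt\sigma. \tag{20}
\]

*Proof:* Up to a first violation of the three strict inequalities, (16) gives
\[
\dot\varphi=-(1+w^4)h\sin\varphi-w^4|h'|(2-\cos\varphi)+O(w^2h^2),
\]
\[
\dot\sigma=|h'|(2-\cos\varphi)+O(h^2).
\]
Since \(|h'|=h/(2\sqrt w)\), the sign of \(\dot\varphi\) at \(\varphi=\pm1\) is opposite to that of \(\varphi\).

We have \(|\sigma-w|\le4/3\), so \(T(\sigma)/T(w)\) is close to one. This gives the first part of (20), and the second follows from \(T'(\sigma)/T(\sigma)\le1/\sqrt\sigma\). As \(\sigma\) increases, \(w\ge w(0)-8/3\). Finally,
\[
|z-z(0)|\le K\int_{w_0-2}^\infty h(\sigma)^2T(\sigma)\,d\sigma<u_0/8.
\]
Thus no violation occurs. □

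**Lemma 5.2:** In the situation of Lemma 5.1, the transition matrix of \(\dot\xi=M\xi\) satisfies
\[
\|\Phi(t,t')\|\le K\exp\big(-\tfrac b2(t-t')+KT(\sigma(t'))\big),\qquad t\ge t'.
\]

*Proof:* Let \(dU/ds=\Gamma U\) with \(U(0)=I\). Outside the translates of the intervals \(I_p\), the matrix \(U\) is a signed permutation. Inside a translate of \(I_p\), it is a signed permutation followed by a map of coordinates \(p,p+1\). Hence \(U\) and \(U^{-1}\) are bounded, and by (15) the matrix \(U^{-1}\Lambda U\) is diagonal.

The substitution \(\xi=U(s)\tilde\xi\) gives \(\dot{\tilde\xi}=U^{-1}\Lambda U\tilde\xi\). Each component of \(\tilde\xi\) therefore grows at the rate \(\Lambda_p\), where \(p\) is its current position under the permutation. This position depends only on \(s\), so \(s\) need not be monotone in time.

During one revolution of \(s\), the transpositions \((1,2),\dots,(N-1,N)\) occur in order. The component starting at position \(1\) moves to \(N\). A component starting at \(p>1\) moves to \(p-1\) and visits no other position. Its rate is \(-b\) throughout the revolution if \(p\ge m+\ell+2\).

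Thus a given component has rate \(-b\) except during at most \(2m\) consecutive revolutions out of every \(N\). Its rate never exceeds one. In any \(\sigma\)-interval of length \(2\pi N\), the exceptional values of \(\sigma\) have measure at most \(5\pi m\). On such an interval \(T\) varies by a factor of at most two. By (20), the exceptional fraction of time is at most
\[
18\cdot\frac{5\pi m}{2\pi N}=\frac b4.
\]
The average rate is consequently at most \(-b/2\).

Divide \([t',t]\) into such full periods, working backward from \(t\). The remaining initial piece lasts at most \(KT(\sigma(t'))\), and the estimate follows. □

**Proposition 5.1:** There is a constant \(K_1\) such that \(\nu(t)\to0\) for every solution starting in the open set
\[
\mathcal O=\{P\in\mathcal T:\ \nu<e^{-K_1T(w)}\}.
\]

*Proof:* Put \(T_0=T(\sigma(0))\), \(\gamma=\min\{b,\varepsilon\}/10\), and
\[
y(t)=\max_{0\le t'\le t}e^{\gamma t'}\nu(t').
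\]
Work on the maximal interval on which \(\nu\le h(w)^2\). By (20), the growth rate of \(T(\sigma(t))\) is as small as we wish when \(w_0\) is large. Variation of constants in (18), with Lemma 5.2, therefore gives
\[
|S(t)|\le Ke^{KT_0}\Big(e^{-bt}\nu(0)+\int_0^te^{-b(t-t')+\gamma t'}\nu(t')^2\,dt'\Big)\le Ke^{KT_0-\gamma t}\big(\nu(0)+y(t)^2\big).
\]
Inserting this into (19) yields
\[
y\le\Xi\,\big(\nu(0)+y^2\big),\qquad \Xi=K_2e^{K_2T_0}\ge1,
\]
for a constant \(K_2\).

If \(\nu(0)<1/(4\Xi^2)\), continuity forces \(y\le2\Xi\nu(0)\). For \(K_1\) large, we obtain
\[
\nu(t)\le e^{-T_0-\gamma t}\le e^{-T(\sigma(t))}<\tfrac12h(w(t))^2.
\]
The interval is therefore infinite, and \(\nu\to0\). □

**Proposition 5.2:** If \(w_1\) is sufficiently large, every solution starting with \(\vartheta=\vartheta_0\), \(Z=0\), \(S=0\), and \(|R|\le\nu_0/2\) enters \(\mathcal O\).

*Proof:* The solution has rank \(m\). Hence \(S=Z(I+R)^{-1}Z^T\) and \(|S|\le2|Z|^2\) while \(\nu\le\nu_0\).

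Put \(\eta_1=\eta(w_1)\). Consider \(0\le t\le w_1\), for as long as \(|w-w_1|\le1/4\) and Lemma 4.2 applies. By (17), \(|Z|=O(\eta_1)\) and \(|R|\le\nu_0/2+O(\eta_1)\). By (16), the variables \(s,w,z\) change by \(O(w_1^3\eta_1)\), which tends to zero as \(w_1\to\infty\). These estimates thus hold on all of \([0,w_1]\). At time \(w_1\) the solution lies in \(\mathcal T\), with \(|z|<u_0/8\).

While \(|Z|\) is small, (19) gives \(\dot\psi\le-\varepsilon\psi/6\). Hence \(\nu(t)\le Ke^{-\varepsilon t/6}\), which at \(t=w_1\) is much smaller than \(h(w_1)^2\). From then on Lemma 5.1 applies. It shows that \(h(w)\) is comparable to \(h(\sigma)\), and that \(h(\sigma)^2\) decays at a logarithmic rate below \(\varepsilon/6\). The inequality \(\nu\le h(w)^2\) and the exponential decay of \(\nu\) therefore persist for all time.

By (20), \(\sigma\to\infty\) and \(T(\sigma(t))=o(t)\). So eventually \(\nu<e^{-K_1T(w)}\), with the solution in \(\mathcal T\). □

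*Proof of Theorem 4.1:* Let \(\mathcal B\) be the set of initial values of (5) whose solutions enter \(\mathcal O\). It is open by continuous dependence.

For a positive semidefinite initial value in \(\mathcal B\), Proposition 5.1 gives \(\liminf\|P(t)-A\|_F^2\ge m\). Since \(F(P(t))\) is nonincreasing, (4) implies, for every \(t\),
\[
\|P(t)-A\|_F^2\ge\frac{1-\delta}{1+\delta}\,m\ge\frac m3\ge\frac19\|A\|_F^2.
\]
This is (13). It remains to show that \(\mathcal B\) contains the stated initial values.

Let \(X_0,Y_0\) be the frames at \(\vartheta_0\), and put \(\mathcal N=\{X_0QX_0^T:Q\succ0\}\). On \(\mathcal N\), the gradient of \(F_0+F_2\) is block diagonal in these frames. So \(\mathcal N\) is invariant under the flow of \(F_0+F_2\), and \(Q\) follows (5) for the loss
\[
\tfrac12\|Q-I\|_F^2+\tfrac\varepsilon2\sum_{a\ne a'}Q_{aa'}^2-\varepsilon\big(1-\chi(\|Q\|_F^2)\big)\operatorname{tr}Q.
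\]
This loss belongs to \(\mathcal F(I_m,C\varepsilon\sqrt m)\). We take \(\varepsilon\) small enough for Theorem 3.1 to apply, so that \(Q\to I\).

The full flow agrees with this one until \(\|Q-I\|_F\) first equals \(\nu_0/2\). By Proposition 5.2, every point of \(\mathcal N\) with \(\|Q-I\|_F\ge\nu_0/2\) lies in \(\mathcal B\).

Now suppose \(\operatorname{rank}(X_0^TW_1)=m\). This holds for almost every \(W_1\) when \(k\ge r\), and for every \(W_1\) of rank \(n\). Near zero,
\[
\nabla F(P)=P+\varepsilon P_{\rm off}-\hat A-\varepsilon X_0X_0^T.
\]
Thus \(W_X=X_0^TW\) and \(W_Y=Y_0^TW\) satisfy
\[
\dot W_X=(1+\varepsilon)W_X+O(\|W\|^3),\qquad \dot W_Y=\operatorname{diag}(a_p)W_Y+O(\|W\|^2\|W_Y\|).
\]
Fix a small \(\varrho>0\), depending on \(W_1\), and define \(t_*\) by \(\alpha e^{(1+\varepsilon)t_*}=\varrho\). Gronwall's inequality gives \(\|W(t)\|\le2\alpha e^{(1+\varepsilon)t}\|W_1\|\) on \([0,t_*]\), and then
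\[
W_X(t_*)=\varrho X_0^TW_1+O(\varrho^3\|W_1\|^3),\qquad \|W_Y(t_*)\|\le2\varrho e^{-\varepsilon t_*}\|W_1\|.
\]
As \(\alpha\to0\), the matrices \(P(t_*)\) remain bounded, and all their limit points are small elements of \(\mathcal N\). These lie in the open set \(\mathcal B\). Hence \(\alpha^2W_1W_1^T\in\mathcal B\) for all small \(\alpha\), which proves 2). Taking \(W_1=I_n\) and using the openness of \(\mathcal B\) proves 1). □

Define the *stability radius* \(\delta_*(r,\kappa)\) as the supremum of the \(\delta\in[0,1/2]\) with the following property. In every dimension, for every target \(A\) of rank at most \(r\) and condition number at most \(\kappa\), and for every \(F\in\mathcal F(A,\delta)\), all solutions with \(P(0)\succ0\) converge to \(A\). Theorems 3.1 and 4.1 give the main result.

**Theorem 5.1:** For all integers \(r\ge1\) and all \(\kappa\ge1\),
\[
\frac{2^{-10}}{\sqrt r\,\min\{\kappa,r\}}\le\delta_*(r,\kappa)\le\frac{C_0}{\sqrt r\,\min\{\kappa,r\}}.
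\]
The same bounds hold if convergence is required only for \(C^\infty\) losses and almost every \(P(0)\succ0\). With no restriction on the condition number, the radius has order \(r^{-3/2}\).

**Remark 5.1:** For \(\kappa\le r\), part 2) of Theorem 4.1 shows that the order \(1/(\kappa\sqrt r)\) in Theorem 3.2 is optimal within the class (12), for every \(k\ge r\).

## VI. CONCLUSIONS

We have measured how far the global convergence of Oja's flow extends beyond the solvable case. The results are as follows.

1) For losses whose Hessian is uniformly close to the identity, the worst-case stability radius has order \(1/(\sqrt r\min\{\kappa,r\})\).
2) Below a small multiple of this quantity, every solution of full row rank converges, with the time bound (8).
3) Above a large multiple of it, a smooth strongly convex loss in sufficiently high dimension can prevent learning from generic small initial values, for every \(k\ge r\).
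4) In noiseless matrix sensing, a restricted isometry constant \(10^{-6}/(\kappa\sqrt r)\) suffices for early-stopped recovery from generic vanishing initial values.

All results concern continuous time. We have not determined the optimal condition for linear measurements. Nor have we determined the threshold when \(k<n\) and \(\kappa>r\).

## APPENDIX

*Proof of Theorem 3.2:* In this proof, \(K\) may depend on \(G,A,W_1\), but not on \(\alpha\). Work on the largest subinterval of \([0,t_\alpha]\), starting at zero, on which \(\|P\|\le2\lambda_1\) and \(\tau=\tau(P)\le\lambda_r\). There (12) gives
\[
\|E\|\le6\delta\sqrt r\lambda_1\le\mu:=6\cdot10^{-6}\lambda_r.
\]
The inequality \(\frac d{dt}\|P\|\le2\|P\|(\lambda_1+\mu-\|P\|)\) keeps \(\|P\|\) below \(2\lambda_1\).

Let \(\dot v=-Bv\) with \(v(0)\in\ker A\), and split \(v\) using \(\Pi_r\). Then
\[
\tfrac d{dt}\big(|v_-|^2-|v_+|^2\big)\ge2\lambda_r|v_+|^2-2\mu|v|^2\ge-2\mu\big(|v_-|^2-|v_+|^2\big).
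\]
Hence \(|v(t)|^2\ge e^{-2\mu t}|v(0)|^2\). By Lemma 2.1, \(v^TP(t)v\le e^{2\mu t}\|P(0)\||v|^2\) on a subspace of dimension \(n-r\). The minimax principle gives
\[
\tau\le ne^{2\mu t_\alpha}\|P(0)\|\le K\alpha^{1.88}. \tag{21}
\]
For small \(\alpha\), the subinterval is therefore all of \([0,t_\alpha]\).

The matrix \(B_0=-G(0)\) is within \(\mu\) of \(A\). Its dominant \(r\)-dimensional eigenspace is thus well defined, and each of its vectors satisfies \(|\xi_-|\le\mu|\xi|/(\lambda_r-\mu)\). By the rank condition, the range of \(e^{B_0t}W_1\) contains an \(r\)-dimensional subspace converging to this eigenspace. At some fixed time \(t_0\), that subspace lies strictly inside \(\mathcal K_r\).

Since \(W(t_0)/\alpha\to e^{B_0t_0}W_1\), the matrix \(W(t_0)\) covers level \(r\) at cost \(K\alpha^{-2}\). By Lemma 2.2, for small \(\alpha\) the cost is \(6/\lambda_r\) on
\[
3\lambda_r^{-1}\log(1/\alpha)\le t\le t_\alpha.
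\]

On this interval \(P\) has \(r\) eigenvalues at least \(\lambda_r/6\). Lemma 2.3 with \(p=\lambda_r/96\) gives \(\|D\|_F\le4\|D\Pi\|_F+\tau\). Whenever \(\|D\|_F\ge2\tau\), it follows that
\[
\|DW\|_F^2\ge\frac{\lambda_r}{6144}\|D\|_F^2,\qquad \|EW\|_F^2\le\|E\|^2\operatorname{tr}P\le12\delta^2r\lambda_1\|D\|_F^2.
\]
At such times,
\[
\tfrac d{dt}\|D\|_F^2=-4\langle DW,(D+E)W\rangle\le-2\|DW\|_F^2+2\|EW\|_F^2\le-\frac{\lambda_r}{4000}\|D\|_F^2.
\]
Together with (21), this yields
\[
\|D(t_\alpha)\|_F\le K\max\{\alpha^{9997/8000},\alpha^{1.88}\}\le\alpha
\]
for small \(\alpha\). □

*Proof of Lemma 4.2:* The frames satisfy \(\dot X=Y\Theta\) and \(\dot Y=-X\Theta^T\), where the only nonzero entries of \(\Theta\) are \(\Theta_{aa}=\dot\vartheta_a/2\). Write \(G_{YX}=Y^TGX\), and similarly for the other blocks. For any loss, (5) becomes
\[
\dot R=\Theta^TZ-G_{XX}(I+R)-G_{YX}^TZ+(\text{transpose}), \tag{22}
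\]
\[
\dot Z=-(\Theta+G_{YX})(I+R)+S(\Theta-G_{YX})-G_{YY}Z-ZG_{XX}, \tag{23}
\]
\[
\dot S=-(\Theta+G_{YX})Z^T-G_{YY}S+(\text{transpose}). \tag{24}
\]
Here "transpose" means the transpose of all the preceding terms. The vector field is linear in the loss, and \(F_2=0\) in the region considered. We may therefore treat \(F_0\) and \(F_1\) separately.

For \(F_0\), formula (14) gives
\[
G_{XX}=R+\varepsilon(R-\operatorname{diag}R)+O(|S|),
\]
\[
G_{YX}=(1+\varepsilon)Z+O(|S|),\qquad G_{YY}=-\Lambda+O(\nu).
\]
Since \(Z_{aa}\equiv0\), the \((a,a)\) entries of (23) give \(\Theta=O(|S|+\nu|Z|)\). Hence
\[
\dot Z=\big(\Lambda-(1+\varepsilon)I\big)Z+O(|S|+\nu|Z|),
\]
\[
\dot R=-2R-2\varepsilon(R-\operatorname{diag}R)+O(|S|+\nu^2).
\]
These constants depend only on \(F_0\), and \(\Lambda\preceq I\). Choose \(\nu_0\) so small that the errors of order \(\nu|Z|\) and \(|R|^2\) are at most \(\varepsilon|Z|/2\) and \(|R|\), respectively. The contribution of \(F_0\) then satisfies (17), and its contribution to (16) is \(O(|Z|+|S|)\).

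For \(F_1\), note that on the torus \(\nabla\vartheta_a=x_a^\perp x_a^T+x_a(x_a^\perp)^T\) and \(dS=Y^T(dP)Y\). Consequently,
\[
\nabla F_1(P_\vartheta)=\tfrac12|\omega|^2\sum_a\frac{\partial V}{\partial\vartheta_a}\nabla\vartheta_a+\partial_sV\,Y\Gamma Y^T.
\]
The corresponding field is tangent to the torus and gives \(\dot\vartheta=-|\omega|^2\nabla_\vartheta V\). Equivalently, \((\dot s,\dot u,\dot z)=-(\partial_sV,\partial_uV,0)\).

All derivatives of \(F_1\) of order at most two are \(O(\eta)\). At fixed \(\vartheta\), the components of its field therefore differ from their values on the torus by \(O(\eta\nu)\). This proves (16) and (17).

Finally, for the full loss on the torus,
\[
\Theta+G_{YX}=0,\qquad G_{YY}=-\Lambda+\partial_sV\,\Gamma.
\]
Off the torus both identities hold up to \(O(\nu)\), and \(\partial_sV=-\dot s+O(\nu)\) by (16). Substitution into (24) gives (18). □
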